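# Convergence of Federated Concept-Based Models: A short proof by completing the square

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Concept-based Models (F-CMs) are trained by clients that update different subsets of modules, which the server averages separately. Fenoglio et al. proved that this procedure attains the nonconvex stationarity rate $O(T^{-1/2}+\zeta^2)$, where $\zeta$ measures the mismatch caused by aggregation. Their proof, like standard analyses of local SGD, expands the smoothness inequality and controls the resulting terms one by one. We give a shorter, self-contained proof that keeps the inequality as a single square. One use of convexity and one use of Pythagoras' theorem then bound an entire round. The argument proves the full theorem with smaller explicit constants, allows step sizes up to eight times larger, and does not use independence between clients.

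## 1 Introduction

In federated learning, clients often hold annotations for only some of the variables that a shared model predicts. F-CMs [1] let each client train the modules it can supervise, and average each module over the clients that trained it. The main theoretical result of [1], Theorem E.2, bounds the average squared gradient along the server iterates.

The difficulty is that a round contains two kinds of error. The *noise* is centered, and its contribution must vanish with the step size. The *bias*, caused by client drift and aggregation mismatch, is not centered. The two are correlated, because later local gradients are evaluated at points that depend on earlier noise.

Our proof handles this correlation in the same step that produces descent. Its contributions are as follows:

- We prove **the full theorem with one chain of inequalities**, preceded by short estimates of the noise and the bias. The only optimization result used is the textbook descent lemma.
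- We obtain **a stronger bound at no extra cost**. The condition $L\eta E\le 1/8$ becomes $L\eta E<1$, and the dependence on the number of clients improves.

## 2 Preliminaries

### 2.1 Module-Wise Federated Training

We use the static setting of [1, App. E.2]. The client set $\mathcal K$ is finite and fixed. The coordinates of $\mathbf w\in\mathbb R^d$ are partitioned into $J$ modules.

**Partial supervision.** Module $j$ is trained by a nonempty set of clients $\mathcal K^j$. The diagonal $0/1$ matrix $P^{(k)}$ selects the coordinates trained by client $k$.

**Server aggregation.** A client $k\in\mathcal K^j$ with $n^{(k)}$ samples has weight $\beta_j^{(k)}=n^{(k)}/\sum_{l\in\mathcal K^j}n^{(l)}$ on module $j$. Other clients have weight zero. Let $R^{(k)}$ be the diagonal matrix with entry $\beta_j^{(k)}$ on the coordinates of module $j$. Then

$$
R^{(k)}\ge0,\qquad R^{(k)}P^{(k)}=R^{(k)},\qquad \sum_kR^{(k)}=I. \tag{1}
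$$

Put $\rho_k:=\max_j\beta_j^{(k)}$ and $\kappa:=\sum_k\rho_k$. Since $\rho_k\le\min\{1,\sum_j\beta_j^{(k)}\}$, we have $\kappa\le\min\{|\mathcal K|,J\}$.

**Local optimization.** Fix a deterministic $\mathbf w_0$, a step size $\eta>0$ and a number $E\ge1$ of local steps. In round $t$, client $k$ starts at $\mathbf w^{(k)}_{t,0}=\mathbf w_t$. At step $e=0,\dots,E-1$, it computes $g^{(k)}_{t,e}=g^{(k)}(\mathbf w^{(k)}_{t,e};\xi^{(k)}_{t,e})$ from a fresh sample. The client and server updates are

$$
\mathbf w^{(k)}_{t,e+1}=\mathbf w^{(k)}_{t,e}-\eta P^{(k)}g^{(k)}_{t,e},
\qquad
\mathbf w_{t+1}=\sum_kR^{(k)}\mathbf w^{(k)}_{t,E}
=\mathbf w_t-\eta\sum_{e=0}^{E-1}\sum_kR^{(k)}g^{(k)}_{t,e}. \tag{2}
$$

### 2.2 Problem Setting

**Assumptions.** There are constants $L>0$ and $\sigma,\zeta,G\ge0$ such that the following hold for all $k$ and $\mathbf w$.

- **(S1) Smoothness.** The local objectives $F^{(k)}$ and the global objective $F$ have $L$-Lipschitz gradients, and $F\ge F_{\inf}$.
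- **(S2) Centered noise.** The vector $P^{(k)}\big(g^{(k)}(\mathbf w;\xi)-\nabla F^{(k)}(\mathbf w)\big)$ has mean zero and second moment at most $\sigma^2$.
- **(S3) Bounded mismatch.** $\big\|\sum_kR^{(k)}\nabla F^{(k)}(\mathbf w)-\nabla F(\mathbf w)\big\|\le\zeta$.
- **(S4) Bounded second moment.** $\mathbb E\|P^{(k)}g^{(k)}(\mathbf w;\xi)\|^2\le G^2$.

These are the assumptions of [1], with independence between clients omitted. Let $\mathcal F_{t,e}$ be the history before the samples of step $e$ in round $t$ are drawn. As in [1], fresh sampling means that (S2) and (S4) hold at $\mathbf w^{(k)}_{t,e}$ conditionally on $\mathcal F_{t,e}$.

**Notation.** We write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_{t,0}]$, and $\|X\|_t:=(\mathbb E_t\|X\|^2)^{1/2}$ for the corresponding $L^2$ norm. All expectations below are finite: the iterates are square integrable by (S4), and $F$ grows at most quadratically by (S1).

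## 3 Theoretical Analysis

Fix a round $t$ and put $a:=\nabla F(\mathbf w_t)$. Define the noise and the bias of step $e$ by

$$
\varepsilon_e:=\sum_kR^{(k)}\big(g^{(k)}_{t,e}-\nabla F^{(k)}(\mathbf w^{(k)}_{t,e})\big),
\qquad
b_e:=\sum_kR^{(k)}\nabla F^{(k)}(\mathbf w^{(k)}_{t,e})-a,
$$

and let $\bar\varepsilon,\bar b$ be their averages over $e=0,\dots,E-1$. The server update (2) becomes

$$
\mathbf w_{t+1}-\mathbf w_t=-\eta E\,(a+\bar\varepsilon+\bar b). \tag{3}
$$

**Lemma 3.1 (Size of the noise and the bias).** *Under (S1)–(S4), for $0\le e<E$,*

$$
\|\varepsilon_e\|_t^2\le\kappa\sigma^2,
\qquad
\|b_e\|_t\le r:=\zeta+\sqrt\kappa\,L\eta(E-1)G .
$$

*Proof.* By (1), aggregation takes a convex combination in each coordinate. Jensen's inequality therefore gives, for any random vectors $X_k$,

$$
\Big\|\sum_kR^{(k)}X_k\Big\|_t^2\le\sum_k\rho_k\|P^{(k)}X_k\|_t^2\le\kappa\max_k\|P^{(k)}X_k\|_t^2. \tag{4}
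$$

Together with (S2), this bounds $\varepsilon_e$. Next take $X_k=\nabla F^{(k)}(\mathbf w^{(k)}_{t,e})-\nabla F^{(k)}(\mathbf w_t)$. By (S4), client $k$ has taken $e\le E-1$ steps of $L^2$ norm at most $\eta G$, so (S1) gives $\|X_k\|_t\le L\eta(E-1)G$. By (S3), $b_e$ lies within $\zeta$ of $\sum_kR^{(k)}X_k$, and (4) finishes the proof. $\square$

**Theorem 3.2 (Convergence in the static case).** *Assume (S1)–(S4) and $\lambda:=L\eta E<1$. Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w_t)\|^2
\le\frac{2(F(\mathbf w_0)-F_{\inf})}{\eta ET}
+\frac{\kappa L\eta\sigma^2}{1-\lambda}
+\big(\zeta+\sqrt\kappa\,L\eta(E-1)G\big)^2. \tag{5}
$$

*In particular, if $\eta E\le1/(8L)$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w_t)\|^2
\le\frac{2(F(\mathbf w_0)-F_{\inf})}{\eta ET}
+\frac{8\kappa}{7}L\eta\sigma^2+2\kappa L^2\eta^2(E-1)^2G^2+2\zeta^2. \tag{6}
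$$

*For fixed $E$ and $\eta=\Theta((E\sqrt T)^{-1})$, this is $O(T^{-1/2}+\zeta^2)$, and hence $O(T^{-1/2})$ when $\zeta=0$.*

Inequality (6) is Theorem E.2 of [1] with $(C_1,C_2,C_3)=(8\kappa/7,\,2\kappa,\,2)$. These constants depend only on the aggregation weights.

*Proof.* The descent lemma [2, Lemma 1.2.3] states that a function with $L$-Lipschitz gradient satisfies $F(\mathbf w+u)\le F(\mathbf w)+\langle\nabla F(\mathbf w),u\rangle+\frac L2\|u\|^2$. Multiply it by $2L$, complete the square, and insert (3):

$$
\begin{aligned}
\|a\|^2+2L\big(\mathbb E_tF(\mathbf w_{t+1})-F(\mathbf w_t)\big)
&\le\|a+L(\mathbf w_{t+1}-\mathbf w_t)\|_t^2\\
&=\|(1-\lambda)a-\lambda\bar\varepsilon-\lambda\bar b\|_t^2\\
&\le\frac{\|(1-\lambda)a-\lambda\bar\varepsilon\|_t^2}{1-\lambda}+\lambda\|\bar b\|_t^2\\
&\le(1-\lambda)\|a\|^2+\frac{\lambda^2\kappa\sigma^2}{(1-\lambda)E}+\lambda r^2 .
\end{aligned}
$$

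The third line is convexity of the squared norm, with weights $1-\lambda$ and $\lambda$. The fourth is Lemma 3.1 together with Pythagoras' theorem for $a,\varepsilon_0,\dots,\varepsilon_{E-1}$. These vectors are orthogonal in $L^2$, because $\mathbb E[\varepsilon_e\mid\mathcal F_{t,e}]=0$ by (1) and (S2), while all vectors preceding $\varepsilon_e$ are $\mathcal F_{t,e}$-measurable.

Rearranging and dividing by $\lambda$ gives

$$
\|\nabla F(\mathbf w_t)\|^2\le\frac{2\big(F(\mathbf w_t)-\mathbb E_tF(\mathbf w_{t+1})\big)}{\eta E}+\frac{\kappa L\eta\sigma^2}{1-\lambda}+r^2 .
$$

Take expectations and average over $t$. The first term telescopes, and $F(\mathbf w_T)\ge F_{\inf}$ yields (5). For (6), use $1/(1-\lambda)\le8/7$ and $(x+y)^2\le2x^2+2y^2$. With the stated step size, the first two terms of (6) are $O(T^{-1/2})$ and the third is $O(T^{-1})$. $\square$

Appendix A derives the piecewise-stationary extension of [1] from this theorem.

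## 4 Comparison of Proofs

**Completing the square removes the term-by-term bookkeeping.** The proof in [1] splits the error into three parts. It expands the noise twice, over steps and then over clients, and bounds the drift through repeated applications of Jensen's inequality. It then treats the linear term of the descent lemma by Young's inequality, splits the quadratic term four ways, and absorbs the resulting multiples of $\|\nabla F\|^2$. That absorption is the source of the threshold $1/8$. In Section 3, the linear and quadratic terms are never separated, so nothing has to be absorbed.

**The proof is also shorter than the standard alternative.** The shortest earlier route we know is to adapt the usual round-by-round analysis of FedAvg, as in [3]. In our notation, it introduces $v=a+\bar b$, discards $\langle a,\bar\varepsilon\rangle$ in expectation, and makes three further moves:

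1. It polarizes $2\langle a,v\rangle=\|a\|^2+\|v\|^2-\|\bar b\|^2$.
2. It splits $\|v+\bar\varepsilon\|^2\le2\|v\|^2+2\|\bar\varepsilon\|^2$.
3. It collects the multiples of $\|v\|^2$ and drops them, which requires $\lambda\le1/2$.

Our single convexity step replaces all three, and the auxiliary quantity $\|v\|^2$ never appears. The noise is then handled in one place instead of two.

**The shorter argument loses less.** Table 1 compares the resulting bounds.

*Table 1: Step-size range and constants in the bound (6). The first row tracks the constants left implicit in [1]. The second combines the three moves above with Lemma 3.1.*

| Argument | Range | $C_1$ | $C_2$ | $C_3$ |
|---|---|---|---|---|
| Fenoglio et al. [1] | $\lambda\le1/8$ | $4\lvert\mathcal K\rvert$ | $\frac92\lvert\mathcal K\rvert^2$ | $\frac92$ |
| Polarization, adapted | $\lambda\le1/2$ | $2\kappa$ | $2\kappa$ | $2$ |
| Theorem 3.2 | $\lambda<1$ | $\kappa/(1-\lambda)$ | $2\kappa$ | $2$ |

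If clients do sample independently, the summands of $\varepsilon_e$ are orthogonal. The factor $\kappa$ in the noise term then improves to $\sum_k\rho_k^2$, which equals $1/|\mathcal K|$ under full supervision and uniform weights.

## 5 Related works

The setting and the theorem are due to Fenoglio et al. [1]. Bounding client drift through a second-moment assumption, as in Lemma 3.1, goes back to Stich [4] and Yu, Yang and Zhu [5]. The nonconvex result of [5] has the same form as (6), without masks or mismatch. It is proved by polarization, and it averages gradients over all local steps rather than over the server iterates alone.

Round-by-round analyses include that of Wang et al. [3]. The residual term and the restriction $\lambda\le1/2$ discussed in Section 4 remain visible in recent descent lemmas, respectively [6, Lemma C.1] and [7, Lemma 4]. These works do not assume (S4), and our comparison concerns only their descent step. Related guarantees for partially trained models appear in [8, 9].

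A neighboring line of work studies inexact gradients. Ajalloeian and Stich [10] obtain the $\zeta^2$ error floor for biased SGD and show that it is unavoidable. Their bias is a function of the current iterate, whereas $\bar b$ depends on the noise of the same round. Both devices in our proof are classical. The completed square is the usual estimate for an inexact gradient step with step size $1/L$, as in Friedlander and Schmidt [11]. Convexity with weights $1-\lambda$ and $\lambda$ is routine in the analysis of moving-average estimators, e.g., [12]. Our contribution is to combine them over a whole federated round, with the noise grouped with the gradient.

## 6 Conclusions

The convergence theorem for F-CMs follows from one completed square. Convexity separates the bias, and what remains is a sum of orthogonal vectors. This gives the full result with a wider step-size range and smaller constants.

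**Limitations and future work.** The simplification is substantial relative to [1] and more modest relative to the polarization argument. The order of the rate is unchanged. We retain full participation and the uniform bounds (S3) and (S4). Apart from integrability, these two bounds enter only through the bias estimate of Lemma 3.1, which is therefore the natural place to weaken them.

## Appendix A: Extension to piecewise-stationary federations

Let $0=\tau_0<\dots<\tau_S=T$ divide training into static regimes of lengths $T_s=\tau_{s+1}-\tau_s$. Regime $s$ has its own clients, architecture and objective $F_s\ge F_{s,\inf}$. Suppose it satisfies (S1)–(S4) with mismatch $\zeta_s$ and common constants $L,\sigma,G$, and let $\kappa$ be the largest of the regimes' weight constants. Write $\Gamma_s:=\mathbb E[F_s(\mathbf w_{\tau_s})-F_{s,\inf}]$, where $\mathbf w_{\tau_s}$ is the model after transfer to regime $s$.

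For $\eta E\le1/(8L)$, apply (6) to each regime conditionally on the history at its start. Taking expectations and summing with weights $T_s/T$ gives

$$
\frac1T\sum_{s=0}^{S-1}\sum_{t=\tau_s}^{\tau_{s+1}-1}\mathbb E\|\nabla F_s(\mathbf w_t)\|^2
\le\frac{2\sum_s\Gamma_s}{\eta ET}+\frac{8\kappa}7L\eta\sigma^2+2\kappa L^2\eta^2(E-1)^2G^2+\frac2T\sum_sT_s\zeta_s^2 .
$$

This is the dynamic bound of [1]. If $\sum_s\Gamma_s$ and $\kappa$ are bounded independently of $T$ and all $\zeta_s\le\zeta$, the step size of Theorem 3.2 again gives $O(T^{-1/2}+\zeta^2)$.
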